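# An Exact Spectral Law for Identifiability: Finite-Sample Phase Transitions in Smooth High-Dimensional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Fisher eigenvalues of a $d$-dimensional model are of order $\sqrt{d/n}$, classical efficiency theory can give the wrong error. Exact answers in this regime have been available only for specially structured models. We prove a single finite-sample formula, valid for $n\gg d$, for the information that a sample carries about the parameter. It covers every smooth model whose curvature is diffuse in a simple second-moment sense, and needs no symmetry or block structure. In the $\sqrt{d/n}$ window, the optimal error covariance solves an explicit matrix equation. At a second-order singular point, identifiability begins exactly when the top eigenvalue of a Fisher operator exceeds one. At higher-order singular points the transition is discontinuous. In the associated Gaussian experiment, one Newton step with an explicit Fisher floor is Bayes optimal.

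## 1 Introduction

Huang (2025) proposed that high-dimensional estimation obeys an algorithm-independent law: it succeeds when the smallest Fisher eigenvalue exceeds a multiple of $\sqrt{d/n}$, and collapses otherwise. The argument given there does not locate a threshold, because its two-point bound holds in every regular model once the two points are close enough. Nor can the Fisher matrix at one point settle the matter, since a Gaussian location model has no transition at any eigenvalue. Gaussian mixtures, however, do have a sharp transition at exactly the proposed scale.

**Our goal.** We look for the general law behind that transition, with exact constants and a matching converse.

**Main result.** Let $s=\nabla p/p$ and $S=\nabla^2p/p$ be the first- and second-order scores at $\theta^\ast$, and let $\Gamma=\mathbb E\,ss^\top$. Take a prior $N(\theta^\ast,\Sigma_0)$ at the critical scale. We show that the Bayes error covariance is, to leading order, the solution $\Sigma$ of

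$$
\Sigma^{-1}=\Sigma_0^{-1}+n\Gamma+n\,\mathbb E\big[S(\Sigma_0-\Sigma)S\big]. \tag{1}
$$

The matrix $\Sigma_0-\Sigma$ is the covariance of the Bayes estimator. So (1) says that the van Trees inequality becomes an equality when the Fisher information is averaged over the *estimator* in place of the parameter.

**Key advances.** Theorem 1 gives a variational formula for the mutual information of general nonlinear models. Theorem 2 derives (1). Corollaries 3 and 4 give the sharp threshold and the abrupt collapse. Theorem 5 gives an explicit optimal estimator.

**Implications.** The scale $\sqrt{d/n}$ is where the last two terms of (1) are comparable. The quantity that decides identifiability there is an eigenvalue of the map $Q\mapsto\mathbb E[SQS]$, which acts on matrices.

## 2 Related Work

**Statistical Identifiability.** Local asymptotic normality (van der Vaart, 1998) and its finite-sample versions (Spokoiny, 2012) describe the regime where the last term of (1) is negligible. The van Trees inequality (Gill and Levit, 1995) gives a lower bound outside that regime. Singular information is understood in fixed dimension (Rotnitzky et al., 2000). Rates are known for symmetric mixtures (Wu and Zhou, 2021) and weak-signal latent-variable models (Balanov et al., 2026).

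**Spectral Phase Transitions.** After Baik et al. (2005), exact information formulas were proved for spiked matrices (Barbier et al., 2016; Lelarge and Miolane, 2019) and tensors (Lesieur et al., 2017). Extensions treat generative priors (Aubin et al., 2019), variance profiles (Guionnet et al., 2022) and separable noise covariances (Zhang and Mondelli, 2024). The closest results are those of Reeves (2020) and Chen, Mourrat and Xia (2022), for tensor-product models with an overlap matrix of fixed size. We borrow their use of convexity and Loewner monotonicity in the signal-to-noise matrix.

**Structure-Free Methods.** Bandeira, Boedihardjo and van Handel (2023) showed that one covariance parameter controls when a general Gaussian matrix behaves freely. Bandeira et al. (2024) derived eigenvalue transitions from this. Our assumption (A2) is their parameter, applied to the Hessian of the log-likelihood. We also use perturbation by side information (Montanari, 2008), Stein kernels with Poincaré bounds (Chatterjee, 2009), and channel universality (Krzakala et al., 2016). Lemma A.2 is in the spirit of low gradient complexity (Eldan, 2018).

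**Positioning.** Earlier exact formulas use the algebraic form of a particular model. Here the order parameter is a full $d\times d$ matrix, and the hypotheses are bounds on two derivatives. To our knowledge this is the first exact formula at that level of generality.

## 3 Preliminaries

**Setup and Notation.** Write $\tau=\frac1d\operatorname{tr}$, $\|A\|_\tau^2=\tau(A^\top A)$ and $\langle y\rangle=1+|y|$. The symbol $g_Q$ denotes an independent $N(0,Q/d)$ vector, and $g=g_I$.

We observe i.i.d. samples $X_1,\dots,X_n$ from $P_\theta$, where $\theta=\theta^\ast+Bx$ and $B$ is invertible. The vector $x\in\mathbb R^d$ is centered and is a 1-Lipschitz function of an $N(0,I/d)$ vector of any dimension. By Caffarelli (2000), this includes every strongly log-concave prior after centering and scaling. The *Gaussian prior* is $x\sim N(0,I_d/d)$, so that $\Sigma_0=BB^\top/d$.

Put $\ell_x=dP_{\theta^\ast+Bx}/dP_{\theta^\ast}$ and $X^k=(X_1,\dots,X_k)$.

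**Assumptions.** There is a $C^2$ map $\phi$ from $\mathbb R^d$ to a separable Hilbert space $H$, with $\phi(0)=0$. There are constants $L\ge1$, $D\ge0$, $v\in(0,1]$ and $\omega\in[0,1]$ such that the following hold.

**(A1) Smoothness.** For all $y$ and all unit vectors $e,e'$,
$$\|\nabla\phi(y)e\|\le L\langle y\rangle^D,\qquad \|\nabla^2\phi(y)[e,e']\|\le L\langle y\rangle^D.$$
*Interpretation:* information and curvature are bounded on the scale of the prior.

**(A2) Diffuse curvature.** For all $y$ and all $w\in H$,
$$\|\nabla^2\langle w,\phi\rangle(y)\|_\tau\le v\,\langle y\rangle^D\|w\|.$$
*Interpretation:* (A1) already gives this bound with $L$ in place of $v$. A small $v$ says that no single statistic is strongly curved in a constant fraction of all directions.

**(A3) Weak individual samples.** $H\subset L^2(P_{\theta^\ast})$, and
$$\mathbb E\big\|\sqrt{n/d}\,(\ell_x-1)-\phi(x)\big\|^2\le\omega^2,\qquad \tfrac nd\,\mathbb E\|\ell_x-1\|_{L^3}^3\le\omega .$$
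*Interpretation:* $\phi$ approximates the rescaled likelihood ratio, typically by a Taylor polynomial.

Constants $C$ depend only on $L$ and $D$ unless stated otherwise. Our error parameter is
$$\varepsilon=v^{1/(3D+16)}+\omega+d/n .$$

The *Gaussian experiment* is $Y=\sqrt d\,\phi(x)+Z$, with $Z$ standard Gaussian noise on $H$. All results below also hold for it under (A1)–(A2) alone, with $\varepsilon=v^{1/(3D+16)}$. There, $tn$ samples correspond to the signal $\sqrt t\,\phi$.

**Smoothed Fisher Information.** For $0\preceq Q\preceq I$, let $\phi_Q(y)=\mathbb E\,\phi(y+g_{I-Q})$ and define
$$\xi(Q)=\mathbb E\|\phi_Q(g_Q)\|^2,\qquad \Gamma_Q=\mathbb E\big[\nabla\phi_Q(g_Q)^\top\nabla\phi_Q(g_Q)\big].$$
Thus $\Gamma_Q$ is the average Fisher information of the smoothed Gaussian experiment, in units of the Gaussian prior precision.

The prior enters through the linear channel $W_R=\sqrt d\,R^{1/2}x+Z'$, where $Z'\sim N(0,I_d)$. Define
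$$\chi(Q)=\inf_{R\succeq0}\Big\{\mathbb E\,x^\top Rx-\tfrac2d I(x;W_R)-\tau(QR)\Big\}.$$
For the Gaussian prior the infimum is at $R=Q(I-Q)^{-1}$, and $\chi(Q)=\tau(Q)+\tau\log(I-Q)$.

**The Critical Window.** This term means that the prior is Gaussian and $\phi$ is quadratic. For i.i.d. samples we take
$$\phi(x)=\sqrt{n/d}\,\big(\langle s,u\rangle+\tfrac12u^\top Su\big),\qquad u=Bx.$$
A Gaussian moment computation gives
$$\Gamma_Q=\Gamma_0+\Phi(Q),\qquad \xi(Q)=\xi(0)+\tau(\Gamma_0Q)+\tfrac12\tau(Q\Phi(Q)),$$
where
$$\Gamma_0=\tfrac ndB^\top\Gamma B,\qquad \Phi(Q)=\tfrac n{d^2}\,\mathbb E\big[B^\top SB\,Q\,B^\top SB\big].$$
We call $\Phi$ the *Fisher operator*. It is self-adjoint and preserves positive semidefiniteness.

The following conditions at $\theta^\ast$ are sufficient:

- $\|B\|\le L(d/n)^{1/4}$ and $\|\Gamma_0\|\le L$.
- $\|\langle s,u\rangle\|_{L^3}\le L\|\langle s,u\rangle\|_{L^2}$ and $\|u^\top Su\|_{L^3}\le L|u|^2$ for all $u$.
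- The second-order Taylor remainder of $dP_{\theta^\ast+u}/dP_{\theta^\ast}$ has $L^3$ norm at most $L|u|^3e^{L|u|^2}$.
- $\mathbb E(\operatorname{tr}SA)^2\le v_0^2\,d\,\|A\|_F^2$ for all symmetric $A$.

Substituting $u=Bx$ gives (A1)–(A3) with a larger $L$, $D=1$, $v=Cv_0$ and $\omega=C(d/n)^{1/4}$, provided $n\ge Cd$ and $v_0\le1/C$.

**Frequently Used Consequences.**

**(C1) Gaussian channels** (Payaró and Palomar, 2009; Reeves et al., 2018). Let $U$ be a finite-dimensional random vector with all moments. For $A\succeq0$ put $h_A=AU+d^{-1/2}A^{1/2}Z$ and $\bar U=\mathbb E[U\mid h_A]$. Then
$$F(A)=\mathbb E\langle U,AU\rangle-\tfrac2dI(U;h_A)$$
is convex and continuous. It is $C^1$ on $A\succ0$, and its gradient $\mathbb E\,\bar U\bar U^\top$ is nondecreasing in the Loewner order. Also $\frac{d^2}{dr^2}F(rI)=d\,\mathbb E\|\operatorname{Cov}(U\mid h_{rI})\|_F^2$.

**(C2) Properties of $\xi$.**

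1. The derivative of $\xi$ in direction $A$ is $\tau(\Gamma_QA)$, and $0\preceq\Gamma_Q\preceq CI$.
2. Along a nondecreasing path $Q_r$, the average of $\xi(Q_r)$ is at least $\xi$ of the average.
3. $|\xi(Q)-\mathbb E\|\phi(g_Q)\|^2|\le Cv$.

**(C3) Slow variation.** Let $G=\nabla\phi^\top\nabla\phi$ and $p=\langle w,\phi\rangle$. For $\sigma\ge1$ and $0\le\sigma'\le\sigma$,
$$\sum_{i,j,k}(\partial_kG_{ij}(y))^2\le Cd^2v^2\langle y\rangle^{4D},$$
$$\|\nabla p(y+\sigma'g)-\nabla p(y)\|_{L^2}\le C\sqrt v\,\sigma^{D+2}\langle y\rangle^D\|w\|.$$

## 4 Main Theoretical Results

Complete proofs are in the appendix.

### 4.1 The Fisher Variational Law (Theorem 1)

**Theorem 1.** *Assume (A1)–(A3). For $0\le k\le3n$ and $t=k/n$,*
$$\Big|\,\frac2d\,I(x;X^k)-t\,\mathbb E\|\phi(x)\|^2+\max_{0\preceq Q\preceq I}\big\{t\,\xi(Q)+\chi(Q)\big\}\Big|\le C\varepsilon .$$
*For the Gaussian prior, every maximizer satisfies $(I-Q)^{-1}=I+t\,\Gamma_Q$.*

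**Intuition.** The matrix $Q$ is the part of the prior covariance explained by the data. The unexplained part smooths the model, and the Fisher information that survives this smoothing determines $Q$.

**Proof sketch.** In any Gaussian channel, the Bayes estimator is close to a Lipschitz map at most signal-to-noise ratios (Lemma A.1). Under (A2), posterior averaging nearly commutes with $\phi$ (Lemma A.2). The mean of $\|\phi\|^2$ at a centered Lipschitz image of a Gaussian depends essentially only on its covariance (Lemma A.3). These facts give an approximate differential equation for the information, which we integrate.

### 4.2 The Exact Error Covariance (Theorem 2)

**Theorem 2.** *Assume (A1)–(A3) in the critical window, and let $\Gamma_0\succeq\mu I$ with $\mu>0$. The equation*
$$(I-Q)^{-1}=I+\Gamma_0+\Phi(Q)\tag{2}$$
*has a unique solution $Q_\ast$ with $0\preceq Q_\ast\prec I$, and*
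$$\tau\,\Big|\,d\,\mathbb E\operatorname{Cov}(x\mid X^n)-(I-Q_\ast)\Big|\le C(L,D,\mu)\sqrt\varepsilon .$$

**Remarks.** Here $|\cdot|$ is the matrix absolute value. With $\Sigma=B(I-Q_\ast)B^\top/d$, equation (2) is (1).

Local asymptotic normality predicts the error covariance $(I+\Gamma_0)^{-1}$. In the Gaussian experiment, van Trees gives the lower bound $(I+\Gamma_I)^{-1}$. The true value $(I+\Gamma_{Q_\ast})^{-1}$ lies between them.

For $B=(d/n)^{1/4}I$, the hypothesis reads $\lambda_{\min}(\Gamma)\ge\mu\sqrt{d/n}$. Any fixed $\mu>0$ is allowed.

### 4.3 Sharp Threshold and Abrupt Collapse (Corollaries 3 and 4)

At a singular point the parameter may be determined only up to a symmetry such as a sign. We therefore ask whether the data reveal a small subspace that captures part of it.

**Corollary 3 (Sharp threshold).** *Assume (A1)–(A3) in the critical window, with $\Gamma_0=0$. Let $\kappa$ be the largest eigenvalue of $\Phi$ on symmetric matrices.*

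- ***Below threshold.** If $\kappa\le1$, every data-dependent orthogonal projection $\Pi$ of rank at most $K$ satisfies $\mathbb E|\Pi x|^2\le C(\varepsilon+K/d)^{1/3}$.*
- ***Above threshold.** For $\gamma\in(0,1]$ there is $c=c(L,D,\gamma)>0$ with the following property. If $\kappa\ge1+\gamma$ and $\varepsilon\le c$, then some data-dependent projection of rank at most $v^2d/c$ has $\mathbb E|\Pi x|^2\ge c$.*

**Remarks.** When $v^2=O(1/d)$ the rank is bounded, so a single direction already has nontrivial correlation with $x$.

The matrix $\Phi(I)=\Gamma_I$ is the prior-averaged Fisher information, and $\kappa\ge\tau(\Gamma_I)\ge\lambda_{\min}(\Gamma_I)$. A floor on its smallest eigenvalue is therefore sufficient for recovery in this sense. Example A shows that it is not necessary.

A linear change of parameter, applied also to the prior, leaves $\phi$ unchanged. So $\kappa$ is exactly invariant under preconditioning.

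For the next result, let $a(k)=\mathbb E\|\mathbb E[\phi(x)\mid X^k]\|^2$. The Bayes risk for estimating the rescaled density $\phi(x)$ is $\mathbb E\|\phi(x)\|^2-a(k)$.

**Corollary 4 (Abrupt collapse).** *Assume (A1)–(A3), the Gaussian prior, and $\|\phi(y)\|\le L|y|^3\langle y\rangle^D$. There is $q_0=q_0(L,D)>0$ such that, if*
$$t_c:=\inf\big\{-\chi(Q)/\xi(Q):\ \tau(Q)\ge q_0\big\}\le1,$$
*then*
$$a(k)\le C\sqrt\varepsilon\quad\text{for }k\le(t_c-\sqrt\varepsilon)n,\qquad a(k)\ge\tfrac12q_0^2-C\sqrt\varepsilon\quad\text{for }k\ge(t_c+\sqrt\varepsilon)n .$$

Thus, as $\varepsilon\to0$, removing a vanishing fraction of the sample destroys a constant amount of accuracy.

### 4.4 A Constructive Fisher Floor (Theorem 5)

Consider the Gaussian experiment in the critical window. Write $\phi(x)=Jx+\phi_2(x)$, with $\phi_2$ homogeneous quadratic. Put $b=J^\top Y/\sqrt d$, $M=\nabla^2\langle Y,\phi\rangle/\sqrt d$, and
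$$N=\Gamma_0^{-1/2}\big(I+\Gamma_0+\Phi(I)-M\big)\Gamma_0^{-1/2}.$$
Let $N^\dagger$ invert the eigenvalues of $N$ of modulus above $\sqrt v$ and set the others to zero.

**Theorem 5.** *Assume (A1)–(A2), $\Gamma_0\succeq\mu I$ with $\mu>0$, and $J^\top\phi_2\equiv0$. Then $\hat x=\Gamma_0^{-1/2}N^\dagger\Gamma_0^{-1/2}b$ satisfies*
$$\mathbb E\,\big|\hat x-\mathbb E[x\mid Y]\big|^2\le C(L,D,\mu)\,v .$$

**Remarks.** The vector $b$ is the score at the origin, and $\Gamma_0-M$ is the observed information there. So $\hat x$ is one Newton step, after adding the prior precision and the deterministic floor $\Phi(I)$. It does not require solving (2).

### 4.5 Smoothness Alone Is Not Enough (Proposition 6)

**Proposition 6.** *For all large $d$ there is a quadratic Gaussian experiment satisfying (A1) with $L=D=1$ in which the formula of Theorem 1 is wrong by an absolute constant.*

## 5 Examples: Spectral Phase Transitions in Concrete Models

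**Example A: Mixtures seen through arbitrary operators.** Observe $(T,y)$ with $y=\pm T\theta+N(0,I)$. The hidden sign has mean $\delta$. The independent random matrix $T$ has *any* law with $\|T\|\le1$, which covers missing coordinates, blurring and random projections.

At $\theta^\ast=0$ we have $s=\delta T^\top y$ and $S=T^\top(yy^\top-I)T$. With $V=T^\top T$,
$$\mathbb E(\operatorname{tr}SA)^2\le2\|A\|_F^2,\qquad \mathbb E[SQS]=\mathbb E[\operatorname{tr}(VQ)V+VQV].$$
Take $B=\rho I$, with $\rho^2$ and $\delta^2$ both $O(\sqrt{d/n})$. The conditions of Section 3 hold with $v_0^2=2/d$. The moment and remainder bounds follow from the Hermite expansion and $\|\mathrm{He}_p\|_{L^3}\le2^{p/2}\sqrt{p!}$.

For balanced signs,
$$\kappa=\frac{n\rho^4}{d}\,\sup_{\|Q\|_\tau=1}\mathbb E\,\tau(VQ)^2+O(1/d).$$
If $T=I$, the smallest Fisher eigenvalue at $|\theta|=\rho$ is $(1+o(1))\rho^2$. The threshold is then $\lambda_{\min}=\sqrt{d/n}$, with constant one. If $T$ projects onto a fixed half of the coordinates, then $\lambda_{\min}=0$ everywhere, yet partial recovery begins at $n\rho^4=2d$.

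**Example B: Spiked tensors with arbitrary noise correlations.** Let $Y=\sqrt d\,\mathcal A(x^{\otimes p})+Z$, where $p$ is fixed and $\mathcal A$ is any linear map of bounded operator norm. Then $\|\nabla^2\langle w,\phi\rangle(y)\|_F\le C|y|^{p-2}\|w\|$, so $v=O(d^{-1/2})$. Theorem 1 gives the mutual information for every deterministic pattern of missing entries, and for every Gaussian noise covariance bounded below.

## 6 Discussion

**Scope and limitations.** For i.i.d. data we need $d\ll n$. Generalized linear models with $n\asymp d$ (Barbier et al., 2019) are therefore outside our scope. The risks are Bay risks under the stated priors. They bound minimax risks from below, but we do not identify least favorable priors. The exponent of $v$ is not optimized. Theorem 5 is proved only for the Gaussian experiment. Corollaries 3 and 4 make no claim about computation.

**Outlook.** Proposition 6 shows that curvature which is not diffuse needs a different formula. Finding that formula, and treating $n\asymp d$ at the same generality, remain open.

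## 7 Conclusion

Smooth models with diffuse curvature obey an exact finite-sample Fisher law. The law is a self-consistent equation for the smoothed Fisher information, and it determines both the optimal error and the point at which identifiability is lost.

## References

- B. Aubin, B. Loureiro, A. Maillard, F. Krzakala, L. Zdeborová (2019). The spiked matrix model with generative priors. *NeurIPS*.
- J. Baik, G. Ben Arous, S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- A. Balanov, T. Bendory, D. Edidin (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
- A. Bandeira, M. Boedihardjo, R. van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel (2024). Matrix concentration inequalities and free probability II. Preprint.
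- J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová (2016). Mutual information for symmetric rank-one matrix estimation. *NeurIPS*.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*.
- H.-B. Chen, J.-C. Mourrat, J. Xia (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*.
- R. Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová (2022). Low-rank matrix estimation with inhomogeneous noise. Preprint.
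- W. H.-C. Huang (2025). Spectral thresholds for identifiability and stability. arXiv:2510.03809.
- F. Krzakala, J. Xu, L. Zdeborová (2016). Mutual information in rank-one matrix estimation. *ITW*.
- M. Lelarge, L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*.
- T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová (2017). Statistical and computational phase transitions in spiked tensor estimation. *ISIT*.
- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- M. Payaró, D. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*.
- G. Reeves (2020). Information-theoretic limits for the matrix tensor product. *IEEE JSAIT*.
- G. Reeves, H. Pfister, A. Dytso (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*.
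- A. Rotnitzky, D. Cox, M. Bottai, J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli*.
- V. Spokoiny (2012). Parametric estimation. Finite sample theory. *Ann. Statist.*
- A. van der Vaart (1998). *Asymptotic Statistics*. Cambridge.
- Y. Wu, H. Zhou (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*
- Y. Zhang, M. Mondelli (2024). Matrix denoising with doubly heteroscedastic noise. *NeurIPS*.

---

# Appendix

## Proof Roadmap and Dependencies

| Result | Uses |
|---|---|
| Proposition A.4 | (C1)–(C3), Lemmas A.1–A.3 |
| Theorem 1 | Proposition A.4, (C1), (C2) |
| Theorem 2, Corollaries 3 and 4 | Equations (6) and (7) from the proof of Theorem 1 |
| Theorem 5 | (A2), (C3) |

The Gaussian Poincaré inequality gives $\operatorname{Cov}(x)\preceq I/d$. Gaussian concentration then bounds every moment of $|x|$, and hence of $\|\phi(x)\|$, uniformly in $d$. Conditional expectations inherit these bounds. We use them with Hölder's inequality to absorb factors $\langle\cdot\rangle^D$.

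## Preliminaries

**Proof of (C2).** Write $\xi(Q)=\mathbb E\langle\phi(z),\phi(z')\rangle$, where $z,z'$ are jointly Gaussian with marginals $N(0,I/d)$ and cross-covariance $Q/d$.

Gaussian integration by parts shows that the gradient with respect to $\tau$ is $\mathbb E[\nabla\phi(z)^\top\nabla\phi(z')]=\Gamma_Q$. This matrix is bounded by (A1), which proves part 1.

The Wiener chaos expansion gives $\xi(Q)=\sum_p\operatorname{tr}(M_pQ^{\otimes p})$ with $M_p\succeq0$. For nondecreasing paths $A_r,A'_r$ and i.i.d. indices $r,r'$,
$$\mathbb E[A_r\otimes A'_r]-\mathbb EA_r\otimes\mathbb EA'_r=\tfrac12\,\mathbb E\big[(A_r-A_{r'})\otimes(A'_r-A'_{r'})\big]\succeq0 .$$
Induction gives $\mathbb E\,Q_r^{\otimes p}\succeq(\mathbb EQ_r)^{\otimes p}$, which proves part 2.

For $p=\langle w,\phi\rangle$, the heat equation gives
$$\mathbb E\,p(y+g_A)-p(y)=\frac12\int_0^1\mathbb E\,\tau\big(A\,\nabla^2p(y+\sqrt\alpha\,g_A)\big)\,d\alpha .\tag{3}$$
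With $A=I-Q$, (A2) yields $\|\phi_Q(y)-\phi(y)\|\le Cv\langle y\rangle^D$. This proves part 3. ∎

**Proof of (C3).** We have $\partial_kG_{ij}=\langle\partial_{ik}\phi,\partial_j\phi\rangle+\langle\partial_{jk}\phi,\partial_i\phi\rangle$. Apply (A2) with $w=\partial_j\phi(y)$ and sum over $j$. This gives the first bound.

For the second, take $\|w\|=1$. By Poincaré and (A2), the total variance of $\nabla p(y+\sigma'g)$ is at most $Cv^2\sigma^{2D+2}\langle y\rangle^{2D}$.

Its bias is $\nabla\beta(y)$, where $\beta(y)=\mathbb E\,p(y+\sigma'g)-p(y)$. By (3), $|\beta|\le Cv\sigma^{D+2}\langle y\rangle^D$. By (A1), $\|\nabla^2\beta\|\le C\sigma^D\langle y\rangle^D$. Taylor's formula with a step of length $\sqrt v$ gives $|\nabla\beta|\le C\sqrt v\,\sigma^{D+2}\langle y\rangle^D$. ∎

## Lemma A.1 (Bayes estimators are nearly Lipschitz)

### (a) Statement

*In the setting of (C1), fix $A_0\succeq0$ and $\eta>0$. Put $A_r=A_0+rI$, $h_r=h_{A_r}$ and $\bar U_r=\mathbb E[U\mid h_r]$. There are smooth $1/\eta$-Lipschitz maps $u_r$ such that $|u_r(h_r)|\le|\bar U_r|$ and*
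$$\int_0^\infty\mathbb E\,|u_r(h_r)-\bar U_r|^2\,dr\le\eta\,\mathbb E|U|^2 .$$

### (b) Proof

**Step 1: The log-partition function.** For $r>0$, the function
$$\psi_r(h)=\tfrac1d\log\mathbb E\exp\big(d\langle h,U\rangle-\tfrac d2\langle U,A_rU\rangle\big)$$
is finite, smooth, and convex in $h$. Differentiation gives $\nabla\psi_r(h_r)=\bar U_r$ and
$$\partial_r\psi+\tfrac1{2d}\Delta\psi+\tfrac12|\nabla\psi|^2=0 .$$

**Step 2: Its Moreau envelope.** Put
$$\tilde\psi_r(h)=\min_u\big\{\psi_r(h-\eta u)+\tfrac\eta2|u|^2\big\},$$
and let $u=u_r(h)$ be the minimizer. Then $u=\nabla\psi_r(h-\eta u)=\nabla\tilde\psi_r(h)$.

With $K=\nabla^2\psi_r(h-\eta u)\succeq0$, implicit differentiation gives $\nabla u=K(I+\eta K)^{-1}$. So $u_r$ is $1/\eta$-Lipschitz and $\Delta\tilde\psi\le\operatorname{tr}K$. Since $\partial_r\tilde\psi(h)=(\partial_r\psi)(h-\eta u)$,
$$\partial_r\tilde\psi+\tfrac1{2d}\Delta\tilde\psi+\tfrac12|u|^2\le0 .$$

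Monotonicity of $\nabla\psi$ gives $\langle\nabla\psi(h)-u,u\rangle\ge0$, so $|u|\le|\nabla\psi(h)|$. Convexity gives $0\le\psi-\tilde\psi\le\frac\eta2|\nabla\psi|^2$.

**Step 3: Itô's formula.** Couple the channels by $dh_r=U\,dr+d^{-1/2}d\mathsf B_r$, with $\mathsf B$ a Brownian motion. The drift of $(\psi_r-\tilde\psi_r)(h_r)$ is at least
$$\langle U,\bar U_r-u\rangle-\tfrac12|\bar U_r|^2+\tfrac12|u|^2 ,$$
whose expectation is $\frac12\mathbb E|\bar U_r-u|^2$. The martingale part is square integrable. The expectation of $(\psi_r-\tilde\psi_r)(h_r)$ stays in $[0,\frac\eta2\mathbb E|U|^2]$. Integrating over $r$ proves the lemma. ∎

## Lemma A.2 (Posterior averaging nearly commutes with $\phi$)

### (a) Statement

*Let $\mathcal G$ be any σ-field, $m=\mathbb E[x\mid\mathcal G]$ and $\bar\phi=\mathbb E[\phi(x)\mid\mathcal G]$. For $\sigma\ge1$ put $m^+=\mathbb E[x\mid\mathcal G,\,x+\sigma g]$. Then*
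$$\big|\mathbb E\|\bar\phi\|^2-\mathbb E\|\phi(m)\|^2\big|\le C\|m^+-m\|_{L^2}+C\sqrt v\,\sigma^{D+2}.$$

### (b) Proof

Take $w=\bar\phi+\phi(m)$, $p=\langle w,\phi\rangle$ and $y_\alpha=m+\alpha(x-m)$. Since $w$ is $\mathcal G$-measurable, the difference to be bounded equals
$$\mathbb E[p(x)-p(m)]=\int_0^1\mathbb E\langle\nabla p(y_\alpha),x-m\rangle\,d\alpha .$$

The vector $\nabla p(y_\alpha+\alpha\sigma g)$ is measurable with respect to $\mathcal G$ and $x+\sigma g$. It is therefore orthogonal to $x-m^+$ in $L^2$. The integrand equals
$$\mathbb E\langle\nabla p(y_\alpha),m^+-m\rangle+\mathbb E\langle\nabla p(y_\alpha)-\nabla p(y_\alpha+\alpha\sigma g),\,x-m^+\rangle .$$
Bound the first term by (A1) and Cauchy–Schwarz. Bound the second by Cauchy–Schwarz and (C3), applied conditionally on $(x,\mathcal G)$. ∎

## Lemma A.3 (Gaussian replacement)

### (a) Statement

*Let $y=y(\zeta)\in\mathbb R^d$ be a centered, locally Lipschitz function of $\zeta\sim N(0,I/d)$. Suppose all moments of $|y|$ and of $\|\nabla y\|/\Lambda$ are bounded by constants, where $\Lambda\ge1$. If $y'$ is centered Gaussian with the same covariance, then*
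$$\big|\mathbb E\|\phi(y)\|^2-\mathbb E\|\phi(y')\|^2\big|\le C\Lambda^3v .$$

### (b) Proof

**Step 1: A Stein kernel.** With $\zeta'$ an independent copy of $\zeta$, put
$$\mathsf T=\int_0^1\nabla y(\zeta)\;\mathbb E_{\zeta'}\big[\nabla y(\alpha\zeta+\sqrt{1-\alpha^2}\,\zeta')\big]^\top d\alpha .$$
The Gaussian covariance identity gives $\mathbb E[y_if(y)]=\frac1d\sum_j\mathbb E[\mathsf T_{ji}\,\partial_jf(y)]$. In particular $\mathbb E\mathsf T=d\operatorname{Cov}(y)$. Also $\mathbb E\|\mathsf T\|^2\le C\Lambda^4$.

**Step 2: Interpolation.** Take $y'$ independent of $\zeta$. Let $\Psi=\|\phi\|^2$ and $y_\alpha=\sqrt\alpha\,y+\sqrt{1-\alpha}\,y'$. Then
$$\frac{d}{d\alpha}\mathbb E\Psi(y_\alpha)=\mathbb E\,\tau\big((\mathsf T-\mathbb E\mathsf T)\,\tfrac12\nabla^2\Psi(y_\alpha)\big).$$
Moreover $\frac12\nabla^2\Psi=G+\nabla^2\langle w,\phi\rangle|_{w=\phi}$. By (A2), the second summand contributes at most $C\Lambda^2v$.

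**Step 3: The Fisher term.** Since $\mathsf T-\mathbb E\mathsf T$ is centered, we may replace $G(y_\alpha)$ by $G(y_\alpha)-\mathbb EG(y_\alpha)$. The vector $y_\alpha$ is a function of $N(0,I/d)$ variables, and its Jacobian has norm of order $\Lambda$ in every moment. Poincaré, applied to each entry of $G$, and (C3) give
$$\mathbb E\|G(y_\alpha)-\mathbb EG(y_\alpha)\|_\tau^2\le\frac1{d^2}\,\mathbb E\Big[\|\nabla y_\alpha\|^2\sum_{i,j,k}(\partial_kG_{ij}(y_\alpha))^2\Big]\le C\Lambda^2v^2 .\tag{4}$$
Cauchy–Schwarz completes the proof. ∎

## Proposition A.4 (The closed equation)

### (a) Statement

Let $H$ be finite-dimensional. Apply (C1) to $U=(\phi(x),x)$ with $A=tI\oplus R$, and write $F(t,R)$ for the resulting function. With $(\bar\phi,m)=\bar U$, put
$$a(t,R)=\mathbb E\|\bar\phi\|^2,\qquad Q(t,R)=d\,\mathbb E\,mm^\top .$$
Then $dF=a\,dt+\tau(Q\,dR)$ and $0\preceq Q\preceq I$.

*Let $\delta=v^{1/(3D+16)}$, $0\le t\le1$ and $0\preceq R\preceq\delta^{-2}I$. Write $a_r,Q_r$ for the values at $(t+r,R+rI)$. Then*
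$$\frac1\delta\int_0^\delta|a_r-\xi(Q_r)|\,dr\le C\delta .$$

### (b) Proof

All averages below are over $r\in(0,\delta)$.

**Step 1: From $\bar\phi$ to $\phi(m)$.** Apply Lemma A.2 with $\sigma=\delta^{-3/2}$. Observing $x+\sigma g$ adds $\sigma^{-2}I$ to $R$. By monotonicity,
$$\|m_r^+-m_r\|_{L^2}^2\le\tau(Q_{r+\sigma^{-2}})-\tau(Q_r).$$
Since $\tau(Q_r)$ is nondecreasing with values in $[0,1]$, the average of the right side is at most $\sigma^{-2}/\delta=\delta^2$. Also $\sqrt v\,\sigma^{D+2}=\delta^5$. Hence the average of $|a_r-\mathbb E\|\phi(m_r)\|^2|$ is at most $C\delta$.

**Step 2: A Lipschitz substitute for $m$.** Apply Lemma A.1 with $\eta=\delta^3$. Let $y_r$ be the $\mathbb R^d$ component of $u_r(h_r)$, minus its mean. Put $e_r=\|y_r-m_r\|_{L^2}$. Because $m_r$ is centered, the average of $e_r^2$ is at most $C\delta^2$.

The moments of $y_r$ are bounded, since $|u_r|\le|\bar U_r|$. It is a function of $Z/\sqrt d$ and the Gaussian vector that generates $x$. Its Jacobian has norm at most $C\delta^{-5}\langle x\rangle^D$. Lemma A.3 therefore replaces $y_r$ by a Gaussian $y_r'$ at cost $C\delta^{-15}v\le C\delta$.

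**Step 3: Comparing covariances.** By (A1), $|\mathbb E\|\phi(m_r)\|^2-\mathbb E\|\phi(y_r)\|^2|\le Ce_r$.

Couple $(y'_r,g_{Q_r})$ as a Gaussian pair with the joint covariance of $(y_r,m_r)$. Their $L^2$ distance is $e_r$, so
$$\big|\mathbb E\|\phi(y'_r)\|^2-\mathbb E\|\phi(g_{Q_r})\|^2\big|\le Ce_r .$$
Part 3 of (C2) completes the proof. ∎

## Proof of Theorem 1

We first treat the Gaussian experiment with $t=1$ and $\dim H<\infty$. Let $Q_\ast$ maximize the upper semicontinuous function $\xi+\chi$, and call the maximum $\mathcal F$. We must show that $|F(1,0)-\mathcal F|\le C\delta$.

By definition, $\chi(Q)=\inf_R\{F(0,R)-\tau(QR)\}$. Since $\chi(0)=0$ and $0\le\xi\le C$, we have $\chi(Q_\ast)\ge-C$.

**Step 1: Upper bound.** By Proposition A.4 there is $r\in(0,\delta)$ such that $|a-\xi(Q)|\le C\delta$ at the point $(1+r,rI)$. Convexity gives, for every $R\succeq0$,
$$F(0,R)\ge F(1+r,rI)-(1+r)a+\tau\big(Q(R-rI)\big).$$
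Rearrange and take the infimum over $R$:
$$F(1,0)\le F(1+r,rI)\le\chi(Q)+\xi(Q)+C\delta\le\mathcal F+C\delta .$$

**Step 2: A penalized minimum.** Let $\bar F(t,R)$ be the average of $F(t+r,R+rI)$ over $r\in(0,\delta)$. It is $C^1$ up to the boundary. Its gradient $(\bar a,\bar Q)$ is the average of $(a_r,Q_r)$. Define
$$f(t)=\min_{R\succeq0}\Big\{\bar F(t,R)-\tau(Q_\ast R)+\tfrac{\delta^2}2\tau(R^2)\Big\}.$$
The objective is strongly convex, so the minimizer $R_t$ is unique. Since $\bar F(t,R)\ge F(0,R)$,
$$\chi(Q_\ast)+\tfrac{\delta^2}2\tau(R_t^2)\le f(t)\le\bar F(t,0)\le F(t,0)+C\delta .\tag{5}$$
In particular $\tau(R_t)\le C/\delta$. Danskin's theorem gives $f'(t)=\bar a(t,R_t)$.

**Step 3: Lower bound.** Optimality on the positive semidefinite cone says that $E=\bar Q-Q_\ast+\delta^2R_t$ satisfies $E\succeq0$ and $ER_t=0$. If $R_t\ne0$, its top unit eigenvector $e$ has $Ee=0$. Hence
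$$\delta^2\|R_t\|=e^\top(Q_\ast-\bar Q)e\le1 .$$

So Proposition A.4 applies at $(t,R_t)$. The path $Q_r$ is nondecreasing, so part 2 of (C2) gives $f'(t)\ge\xi(\bar Q)-C\delta$.

Because $\bar Q-Q_\ast\succeq-\delta^2R_t$, part 1 of (C2) gives
$$\xi(\bar Q)\ge\xi(Q_\ast)-C\delta^2\tau(R_t)\ge\xi(Q_\ast)-C\delta .$$
Integrate over $t\in[0,1]$ and use (5) at both endpoints. This gives $F(1,0)\ge\mathcal F-C\delta$.

**Step 4: General Gaussian experiments.** For infinite-dimensional $H$, project onto increasing finite-dimensional subspaces. The assumptions are preserved, the mutual information and $\mathbb E\|\phi(x)\|^2$ converge, and $\xi$ converges uniformly.

To include $t\le3$ and side information $W_R$ with $0\preceq R\preceq I$, apply the result to $x\mapsto(\sqrt t\,\phi(x),R^{1/2}x)$. The maximum becomes
$$\mathcal F(t,R)=\max_Q\{t\,\xi(Q)+\tau(RQ)+\chi(Q)\}.$$

**Step 5: One sample at a time.** Let $\mathcal G$ be generated by observations that are conditionally independent of a new sample $X$ given $x$. Put $V=\mathbb E\|\phi(x)-\mathbb E[\phi(x)\mid\mathcal G]\|^2$.

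For $w\ge-1$, the function $\varphi(w)=(1+w)\log(1+w)-w$ satisfies $|\varphi(w)-w^2/2|\le|w|^3/2$. With $w=\ell_x-1$ and $\bar w=\mathbb E[w\mid\mathcal G]$, (A3) and Jensen's inequality give
$$I(x;X\mid\mathcal G)=\mathbb E\int\big[\varphi(w)-\varphi(\bar w)\big]\,dP_{\theta^\ast}=\frac d{2n}\big(V+O(\omega)\big).$$

Now take a Gaussian sample $X'=\sqrt{d/n}\,\phi(x)+Z$. Apply the second-derivative formula in (C1) conditionally on $\mathcal G$, over $r\in[0,1/n]$. Since $\mathbb E\|\operatorname{Cov}\|_F^2\le\mathbb E\|\phi(x)\|^4$,
$$I(x;X'\mid\mathcal G)=\frac d{2n}\big(V+O(d/n)\big).$$

Replace the $k$ samples one at a time by Gaussian samples. By the chain rule, the information changes by at most $Cd(\omega+d/n)$. The $k$ Gaussian samples are equivalent to the experiment with signal $\sqrt{k/n}\,\phi$.

Define
$$\mathsf F(k,R)=\tfrac kn\mathbb E\|\phi(x)\|^2+\mathbb E\,x^\top Rx-\tfrac2dI(x;X^k,W_R).$$
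We have proved
$$|\mathsf F(k,R)-\mathcal F(k/n,R)|\le C\varepsilon\qquad(k\le3n,\ 0\preceq R\preceq I).\tag{6}$$
The case $R=0$ is the formula in Theorem 1.

**Step 6: Stationarity.** For the Gaussian prior, let $Q$ attain $\mathcal F(t,R)$. Then $Q\prec I$, and the matrix $E=(I-Q)^{-1}-I-t\Gamma_Q-R$ satisfies $E\succeq0$ and $EQ=0$. Thus $E$ is supported on $\ker Q$. On that subspace its quadratic form is that of $-(t\Gamma_Q+R)\preceq0$. Hence $E=0$. ∎

**Two facts used below.** Let $\mathsf a(k,R)$ and $\mathsf Q(k,R)$ be the analogues of $a$ and $Q$ for the data $(X^k,W_R)$. Both are nondecreasing in $k$ and $R$. Step 5 gives
$$\mathsf F(k+1,R)-\mathsf F(k,R)=\tfrac1n\big(\mathsf a(k,R)+O(\varepsilon)\big).\tag{7}$$
By (C1), applied conditionally on $X^k$, the function $\mathsf F(k,\cdot)$ is convex with gradient $\mathsf Q$.

These facts and (6) also hold for Gaussian samples, for every $n$ and with $\omega=0$. Letting $n\to\infty$ transfers the next three proofs to the Gaussian experiment.

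## Proof of Theorem 2

Constants may now depend on $\mu$. Put $\eta=\sqrt\varepsilon$. We may assume that $\eta$ is small, since otherwise the error bound is trivial.

**Step 1: Uniqueness and stability.** A solution of (2) exists by Step 6 above. Put $j(K)=I-(I+K)^{-1}$, which is operator monotone. Suppose that $Q,Q'\succeq0$ satisfy
$$Q=j(K_0+\Phi(Q)),\qquad Q'=j(K_0'+\Phi(Q')),$$
where $K_0\succ0$ and $0\preceq K_0'\preceq\lambda K_0$ with $\lambda\ge1$. We claim that $Q'\preceq\lambda Q$.

Note that $Q\succ0$, and let $\lambda'$ be the least number with $Q'\preceq\lambda'Q$. Put $K=K_0+\Phi(Q)$. If $\lambda'>\lambda$, then
$$Q'\preceq j(\lambda'K)\prec\lambda'j(K)=\lambda'Q,$$
which contradicts minimality. This proves the claim. Taking $\lambda=1$ gives uniqueness.

Now let $|t-1|\le2\eta$ and $0\preceq R\preceq2\eta I$. A maximizer $Q'$ for $\mathcal F(t,R)$ solves the second equation with $K_0'=\Gamma_0+(t-1)\Gamma_{Q'}+R$. This matrix lies between $(1-C\eta)\Gamma_0$ and $(1+C\eta)\Gamma_0$. Applying the claim in both directions gives $\|Q'-Q_\ast\|\le C\eta$.

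Evaluating the variational problems at $Q_\ast$ and $Q'$ yields
$$\mathcal F(t,R)=\mathcal F(1,0)+(t-1)\xi(Q_\ast)+\tau(RQ_\ast)+O(\eta^2).\tag{8}$$
By (6), $\mathsf F(k,R)$ has the same expansion with $t=k/n$.

**Step 2: The covariance with side information.** Use convexity of $\mathsf F(n,\cdot)$ at $\eta I$, with increments $\pm\eta A$ for symmetric $A$ of norm at most one. By (8),
$$\big|\tau\big(A(\mathsf Q(n,\eta I)-Q_\ast)\big)\big|\le C\eta .$$
Hence $\tau|\mathsf Q(n,\eta I)-Q_\ast|\le C\eta$.

**Step 3: Side information barely changes $\bar\phi$.** Let $l=\lceil\eta n\rceil\le2\eta n$. Sum (7) over $n-l\le k<n$ with $R=0$, and over $n\le k<n+l$ with $R=\eta I$. Monotonicity and (8) give
$$\mathsf a(n,0)\ge\xi(Q_\ast)-C\eta,\qquad \mathsf a(n,\eta I)\le\xi(Q_\ast)+C\eta .$$
So the two posterior means of $\phi(x)$ differ by at most $C\eta$ in mean square.

**Step 4: It barely changes $m$.** Write $\phi(x)=Jx+\phi_2(x)$ and $J^+=\Gamma_0^{-1}J^\top$. Then $x=J^+\phi(x)-J^+\phi_2(x)$ and $\|J^+\|\le\mu^{-1/2}$.

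By (A2), $\|\mathbb E\phi_2(x)\|\le v/2$ and $\operatorname{Var}\langle w,\phi_2(x)\rangle\le v^2/(2d)$ for unit $w$. Summing over an orthonormal basis of the range of $J$ gives $\mathbb E|J^+\phi_2(x)|^2\le Cv^2$.

With Step 3, the two posterior means of $x$ therefore differ by at most $C\eta$ in mean square. That mean square is the normalized trace of $\mathsf Q(n,\eta I)-\mathsf Q(n,0)\succeq0$. Combine this with Step 2 and the identity $d\,\mathbb E\operatorname{Cov}(x\mid X^n)=I-\mathsf Q(n,0)$. ∎

## Proof of Corollary 3

**Step 1: Below threshold.** Put $\eta=(\varepsilon+K/d)^{2/3}$. We may assume $\eta\le\frac12$. Since $\chi(Q)\le-\tau(Q^2/2+Q^3/3)$ and $\kappa\le1$,
$$\mathcal F(1,2\eta I)-\mathcal F(1,0)\le\max_{q\ge0}\big(2\eta q-q^3/3\big)\le2\eta^{3/2}.$$
Convexity, monotonicity and (6) give $\tau(\mathsf Q(n,\eta I))\le2\sqrt\eta+C\varepsilon/\eta$.

The side channel is equivalent to observing $x+g/\sqrt\eta$. The estimator $\Pi(x+g/\sqrt\eta)$ has risk at most $1-\mathbb E|\Pi x|^2+K/(d\eta)$. This is at least the Bayes risk $1-\tau(\mathsf Q(n,\eta I))$. Hence $\mathbb E|\Pi x|^2\le C\sqrt\eta$.

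**Step 2: Above threshold the maximum is positive.** Positivity of $\Phi$ gives $\tau(Q\Phi(Q))\le\tau(|Q|\Phi(|Q|))$. So there is a top eigenvector $Q_1\succeq0$ with $\|Q_1\|_\tau=1$.

If $Q=\sum_iq_ie_ie_i^\top\succeq0$ and $e$ is a unit vector, (A1) gives
$$e^\top\Phi(Q)e=\tfrac1d\sum_iq_i\|\nabla^2\phi[e,e_i]\|^2\le L^2\tau(Q).$$
Hence $\|Q_1\|\le L^2$. With $r=\gamma/(4L^2)$,
$$\mathcal F(1,0)\ge\xi(rQ_1)+\chi(rQ_1)\ge\tfrac12\gamma r^2-L^2r^3=\frac{\gamma^3}{64L^4}.$$

**Step 3: Extracting a subspace.** Let $\bar\phi=\mathbb E[\phi(x)\mid X^n]$. By (6), (7) and monotonicity, $\mathbb E\|\bar\phi\|^2\ge\mathcal F(1,0)-C\varepsilon$. For small $\varepsilon$, the bounded fourth moment then gives $\mathbb E\|\bar\phi\|\ge c_1$ for some $c_1=c_1(L,D,\gamma)>0$.

Put $w=\bar\phi/\|\bar\phi\|$, with $w=0$ if $\bar\phi=0$, and let $A=\nabla^2\langle w,\phi\rangle$. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $c_1$. By (A2), $\operatorname{rank}\Pi\le v^2d/c_1^2$. By (A1), $A\preceq c_1I+L\Pi$. Since $\phi$ is homogeneous quadratic,
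$$2c_1\le2\,\mathbb E\|\bar\phi\|=\mathbb E\,x^\top Ax\le c_1+L\,\mathbb E|\Pi x|^2 .$$
So $\mathbb E|\Pi x|^2\ge c_1/L$. ∎

## Proof of Corollary 4

We may assume $\varepsilon\le1$. Part 3 of (C2) and equivalence of Gaussian moments give $\xi(Q)\le C_1\tau(Q)^3+Cv$, with $C_1\ge1$. Also $\chi(Q)\le-\tau(Q)^2/2$. Take $q_0=1/(2C_1)$.

Let $t\le t_c$. The function $t\xi+\chi$ is at most $Cv$ when $\tau(Q)<q_0$, and at most $0$ otherwise. Hence $0\le\mathcal F(t,0)\le Cv$.

The infimum defining $t_c$ is attained at some $Q_c$, and $\xi(Q_c)=-\chi(Q_c)/t_c\ge q_0^2/2$. Hence $\mathcal F(t,0)\ge(t-t_c)q_0^2/2$ for $t\ge t_c$.

Sum (7) over the windows of length $\sqrt\varepsilon\,n$ on either side of $t_cn$, and apply (6). Rounding the endpoints costs at most $C/n\le C\varepsilon$. The average of $a(k)$ is at most $C\sqrt\varepsilon$ on the left window and at least $q_0^2/2-C\sqrt\varepsilon$ on the right. Since $a(k)$ is nondecreasing, both claims follow. ∎

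## Proof of Theorem 5

**Step 1: A linear equation for the posterior mean.** Let $m=\mathbb E[x\mid Y]$. The gradient of the log-posterior, divided by $d$, is
$$-x+b+Mx-\nabla\phi(x)^\top\phi(x).$$
Its posterior mean is zero.

Because $J^\top\phi_2\equiv0$, the map $x\mapsto\nabla\phi(x)^\top\phi(x)-\Gamma_Ix$ is odd, and hence centered. Its Jacobian is $G-\mathbb EG+\nabla^2\langle w,\phi\rangle|_{w=\phi}$. Poincaré, (A2), and (4) applied to $x$ give
$$\mathbb E\big|\nabla\phi(x)^\top\phi(x)-\Gamma_Ix\big|^2\le Cv^2 .$$

Put $\tilde x=\Gamma_0^{1/2}x$, $\tilde m=\Gamma_0^{1/2}m$ and $\tilde b=\Gamma_0^{-1/2}b$. Taking conditional expectations shows that $e=N\tilde m-\tilde b$ satisfies $\|e\|_{L^2}\le Cv$.

**Step 2: The discarded directions carry little signal.** Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue in $[-\sqrt v,\sqrt v]$. By orthogonality, $\tilde b=\tilde x+g$ with $g$ independent of $(x,M)$. Since $\Pi$ is a function of $M$,
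$$\|\Pi\tilde m\|_{L^2}\le\|\Pi\tilde x\|_{L^2}\le\|\Pi\tilde b\|_{L^2}\le\sqrt v\,\|\tilde m\|_{L^2}+\|e\|_{L^2}\le C\sqrt v .$$

**Step 3: Conclusion.** We have $\Gamma_0^{1/2}(\hat x-m)=-\Pi\tilde m-N^\dagger e$ and $\|N^\dagger\|\le v^{-1/2}$. Both terms have $L^2$ norm at most $C\sqrt v$. ∎

## Proof of Proposition 6

Take $d$ independent symmetric Gaussian matrices $A_k$, whose entries on and above the diagonal are independent with variance $c_0/d$. For a small absolute constant $c_0$, a union bound over nets of three unit spheres shows that, with high probability,
$$\sum_k(e^\top A_ke')^2\le1\quad\text{for all unit }e,e'.$$
With high probability we also have $\sum_k\|A_k\|_F^2\ge c_0d^2/2$. Fix such matrices. Put $\phi(x)=(\frac12x^\top A_kx)_{k\le d}$ and use the Gaussian prior.

Then (A1) holds with $L=D=1$. Step 2 of the proof of Corollary 3 gives $\Phi(Q)\preceq\tau(Q)I$ for $Q\succeq0$, so $\kappa\le1$. The maximum in Theorem 1 is therefore attained at $Q=0$. The formula would give $\frac2dI(x;Y)=V$, where
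$$V=\mathbb E\|\phi(x)-\mathbb E\phi(x)\|^2=\frac1{2d^2}\sum_k\|A_k\|_F^2\ge\frac{c_0}4 .$$

But $Y$ has only $d$ coordinates. The Gaussian capacity bound gives $\frac2dI(x;Y)\le\log(1+V)$, which is smaller than $V$ by an absolute constant. ∎
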